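# On Isermann's Theorem for Generic Semidefinite Linear Fractional Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

We ask when all efficient solutions of a semidefinite linear fractional vector optimization problem (FVP) can be properly efficient without this being an accident of the data. Let (FVP) have $p\ge2$ criteria and a bounded, strictly feasible constraint set of $n\times n$ matrices, of dimension $d\ge1$. We prove that the data with this property have positive measure if and only if $p>d$, or $d$ is a triangular number, or $d-p+2=k(k+1)/2$ for an integer $k$ with $p-1\le k(n-k)$. The answer is the same for linear criteria. For $p\le d$, we characterize the data at which the property is stable. Moreover, for $p\le d$ and almost all data, we show that the closed cone condition of Kim and Lee can hold at every efficient solution only if there is just one efficient solution. We give examples in which the answer is not monotone in $p$.

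Keywords: Semidefinite linear fractional vector optimization problem, properly efficient solutions, Isermann's theorem, closed cone condition, generic data, triangular numbers.

2020 Mathematics Subject Classification: 90C22, 90C29, 90C31, 90C32.

## 1. Introduction and preliminaries

Geoffrion [5] introduced properly efficient solutions in order to exclude unbounded trade-offs between criteria. Isermann [8] proved that every efficient solution of a linear vector problem on a polyhedron is properly efficient. Choo [3] extended this to linear fractional criteria on bounded polyhedra, and Huong and Yen [7] studied its failure on unbounded ones. Kim and Lee [9, Theorem 2.7] obtained a semidefinite version: if the ratios of the denominators are bounded, then an efficient solution $X$ is properly efficient whenever a certain cone $\Lambda(X)$ is closed. Pataki [12] characterized the closedness of such cones for a given semidefinite system. All the examples in [9] have polyhedral feasible sets, so they do not show how much of Isermann's theorem survives for typical semidefinite data.

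Typical data are well understood when there is one criterion. Pataki [11] and Alizadeh, Haeberly and Overton [1] bounded the rank of a solution by inequalities between triangular numbers. Nie, Ranestad and Sturmfels [10] showed that every rank in this range occurs on an open set of data. Friedland and Loewy [4] used a topological argument to force multiple eigenvalues in spaces of symmetric matrices. We know of no corresponding result on proper efficiency.

In this paper, we determine, for bounded and strictly feasible problems, all sizes for which the conclusion of Isermann's theorem holds on a set of data of positive measure (Theorem 3.3). We do the same for the closedness hypothesis of Kim and Lee (Theorem 3.4), and the two answers differ. Our approach is to study the *rim*, which consists of the solutions that admit a multiplier with a zero weight. Suppose that the conclusion is stable, the constraints are nondegenerate, and the number of criteria is at most the dimension. We show that the rim is then a point or a sphere of matrices of constant rank (Theorem 3.2). Topological obstructions then give an equation between the sizes, where the scalar theory gives inequalities.

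Let $S^n$ be the space of symmetric $n\times n$ matrices with $\langle A,B\rangle=\mathrm{Tr}(AB)$, and let $S^n_+$ be the positive semidefinite cone. The *corank* of $X$ is $\dim\ker X$. The *triangular numbers* $t(k)=k(k+1)/2$ satisfy
$$t(n)=t(k)+t(n-k)+k(n-k).\tag{1}$$
For a subspace $U\subset\mathbb R^n$, let $S_U=\{Z\in S^n\mid \operatorname{range}Z\subset U\}$. This space has dimension $t(\dim U)$. If $U=\operatorname{range}Z$, then $V\in S_U^\perp$ if and only if $ZVZ=0$.

We use the following facts from [2]. Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic set differs from its interior by a Lebesgue null set. A compact semialgebraic set has a triangulation compatible with any given semialgebraic subset. Homology and cohomology have coefficients in $\mathbb Z/2$.

**Lemma 1.1.** (Vietoris–Begle, [13, Section 6.9]) *A continuous surjection between compact semialgebraic sets whose fibres are convex induces isomorphisms in homology.*

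**Lemma 1.2.** (Hopf [6]) *For $k\ge2$, the projective space $\mathbb{RP}^k$ has no topological embedding in the $(k+1)$-sphere.*

**Proof.** We recall the argument, using Čech cohomology. By Alexander duality, an embedded copy $Y$ has two complementary components $O_1,O_2$, and $F_i=O_i\cup Y$ satisfies $H^k(F_i)=0$. By the Mayer–Vietoris sequence, the generator $x$ of $H^1(Y)$ is the restriction of a class on $F_1$ or on $F_2$. So $x^k=0$, which is false in $\mathbb{RP}^k$. □

## 2. Properly efficient solutions

Fix $p\ge2$ and $1\le m<t(n)$, and put $d=t(n)-m$. We study the problem

$$\begin{array}{lll}\text{(FVP)}&\text{Minimize}&(q_1(X),\dots,q_p(X))\\&\text{subject to}&X\in\triangle:=\{X\succeq0\mid\langle A_j,X\rangle=b_j,\ j=1,\dots,m\},\end{array}$$

where $q_i=f_i/g_i$, $f_i(X)=\langle C_i,X\rangle+\alpha_i$ and $g_i(X)=\langle D_i,X\rangle+\beta_i$.

Let $\Omega$ be the set of data $\omega=(A_j,b_j,C_i,\alpha_i,D_i,\beta_i)$ such that the $A_j$ are linearly independent, $\triangle$ is bounded and contains a positive definite matrix, and every $g_i$ is positive on $\triangle$. This set is nonempty, open and semialgebraic. **All data below belong to $\Omega$.** In particular the ratios $g_i/g_j$ are bounded on $\triangle$, which is Assumption (C) of [9].

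Put $L=\{A_1,\dots,A_m\}^\perp$. Then $\dim L=\dim\triangle=d$ and $L\cap S^n_+=\{0\}$. Also $0\notin\triangle$, so feasible matrices have corank at most $n-1$.

**Definition 2.1.** (1) $X\in\triangle$ is *efficient* if no $Y\in\triangle$ satisfies $q(Y)\le q(X)$ componentwise and $q(Y)\ne q(X)$.

(2) An efficient $X$ is *properly efficient* if there is $M>0$ such that, whenever $Y\in\triangle$ and $q_i(Y)<q_i(X)$, some $j$ satisfies $q_i(X)-q_i(Y)\le M(q_j(Y)-q_j(X))$.

(3) $\mathcal I$ is the set of data for which every efficient solution is properly efficient. Interior points of $\mathcal I$ are called *stable*.

Put $H_i(X)=g_i(X)C_i-f_i(X)D_i$. For $X,Y\in\triangle$,
$$\langle H_i(X),Y-X\rangle=g_i(X)f_i(Y)-f_i(X)g_i(Y)=g_i(X)g_i(Y)\big(q_i(Y)-q_i(X)\big).\tag{2}$$
In this notation the cone of [9, Theorem 2.7] is
$$\Lambda(X)=\operatorname{span}\{(A_j,b_j)\}_j+\operatorname{cone}\{(H_i(X),\langle H_i(X),X\rangle)\}_i+(-S^n_+)\times\mathbb R_+ .$$
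Let $\mathcal C$ be the set of data for which $\Lambda(X)$ is closed at every efficient $X$. That theorem gives $\mathcal C\subset\mathcal I$. Both sets are semialgebraic.

Let $P$ be the standard simplex in $\mathbb R^p$, and let $\partial P$ consist of its points with a zero coordinate. A *triple* is an element $(\xi,X,Z)\in P\times\triangle\times S^n_+$ such that
$$\sum_{i=1}^p\xi_iH_i(X)-Z\in L^\perp,\qquad ZX=0.$$
It is a *boundary triple* if $\xi\in\partial P$. Let $\mathrm{Sol}(\xi)$ be the set of $X$ occurring in a triple with $\xi$. Put $W=\bigcup_{\xi\in P}\mathrm{Sol}(\xi)$, and call $\bigcup_{\xi\in\partial P}\mathrm{Sol}(\xi)$ the *rim*.

The next lemma is essentially known. The skew symmetry behind part (ii) was used by Yen and Phuong [14].

**Lemma 2.2.** (i) *Every efficient solution lies in $W$. A point $X$ is properly efficient if and only if $X\in\mathrm{Sol}(\xi)$ for some $\xi$ with positive coordinates.*

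(ii) *Each $\mathrm{Sol}(\xi)$ is nonempty, compact and convex, and $W$ has the homology of a point.*

(iii) *If $\omega^l\to\omega$, then any sequence of triples for $\omega^l$ has a subsequence converging to a triple for $\omega$.*

**Proof.** By semidefinite duality and strict feasibility, $X\in\mathrm{Sol}(\xi)$ if and only if
$$\Phi_\xi(X,Y):=\sum_i\xi_i\langle H_i(X),Y-X\rangle\ge0\quad\text{for all }Y\in\triangle.$$
The first claim of (i) follows from (2) by separation. The second is [9, Proposition 2.5] with $\lambda_i=\xi_ig_i(X)$.

By (2), $\Phi_\xi$ is skew-symmetric and affine in each variable. So $\mathrm{Sol}(\xi)$ is closed and convex, and it is nonempty by the minimax theorem. The compact set $\{(\xi,X)\mid X\in\mathrm{Sol}(\xi)\}$ projects onto $P$ and onto $W$ with convex fibres. Lemma 1.1 gives (ii).

In (iii), the $X^l$ are bounded because $L\cap S^n_+=\{0\}$. Choose $X_0^l$ feasible for $\omega^l$ and converging to a positive definite matrix. Then $\langle Z^l,X_0^l\rangle=\sum_i\xi^l_i\langle H^l_i(X^l),X_0^l-X^l\rangle$ is bounded, so the $Z^l$ are bounded. The defining conditions pass to the limit. □

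For $X\in\triangle$ and a subspace $U\subset\ker X$, put
$$T(U)=L\cap S_U^\perp,\qquad K(X,U)=\Big\{\eta\in\mathbb R^p\ \Big|\ \sum_i\eta_iH_i(X)\perp T(U)\Big\}.$$
Then $T(U)^\perp=L^\perp+S_U$. Also $\dim T(U)\ge d-t(\dim U)$, with equality if and only if $L^\perp\cap S_U=\{0\}$.

**Definition 2.3.** The pair $(X,U)$ is *sharp* if $V=0$ is the only $V\in T(U)$ with $\langle H_i(X),V\rangle\le0$ for all $i$. A triple $(\xi,X,Z)$ is *sharp* if $(X,\operatorname{range}Z)$ is sharp.

Sharpness means that the projections of the $H_i(X)$ generate $T(U)$ as a convex cone. In that case $K(X,U)$ has dimension $p-\dim T(U)$ and contains a positive vector. Suppose moreover that $(\xi,X,Z)$ is a boundary triple with $\operatorname{range}Z\subset U$. Then $K(X,U)$ also contains $\xi$, so
$$d-t(\dim U)\le\dim T(U)\le p-2.\tag{3}$$
The set $K(X,U)\cap\partial P$ is then the relative boundary of the polytope $K(X,U)\cap P$. It is a sphere of dimension $p-2-\dim T(U)$.

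**Proposition 2.4.** (i) *If $(\xi,X,Z)$ is sharp, then $X$ is properly efficient and $\Lambda(X)$ is closed.*

(ii) *If all boundary triples are sharp, then $\omega$ is stable. If all triples are sharp, then $\omega\in\operatorname{int}\mathcal C$.*

**Proof.** (i) Let $U=\operatorname{range}Z$. By sharpness, every $C\in S^n$ has the form
$$C=\sum_iy_iH_i(X)+A-Z_1,\qquad y\ge0,\quad A\in L^\perp,\quad Z_1\in S_U.$$
Adding a large multiple of $(\xi,Z)$ to $(y,Z_1)$ and adjusting $A$, we may assume $Z_1\succeq0$. Hence $\Lambda(X)$ is the closed half-space $\{(C,c)\mid c\ge\langle C,X\rangle\}$. Taking $C=-\sum_iH_i(X)$ gives, after normalization, a triple through $X$ with positive weights.

(ii) A triple fails to be sharp when some unit $V\in L$ satisfies $ZVZ=0$ and $\langle H_i(X),V\rangle\le0$ for all $i$. This condition passes to limits. So, by Lemma 2.2(iii), each of the two hypotheses persists for nearby data. Now apply (i) and Lemma 2.2(i). □

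The converse rests on the following perturbation.

**Lemma 2.5.** *Let $(\xi,X,Z)$ be a triple, and let $\operatorname{range}Z\subset U\subset\ker X$ with $\ell=\dim U\ge1$. Let $0\ne V\in T(U)$ satisfy $\langle H_i(X),V\rangle\le0$ for all $i$. Suppose that a set $J$ of indices satisfies*
$$\operatorname{supp}\xi\subset J\subset\{i\mid\langle H_i(X),V\rangle=0\},\qquad m+|J|-1\ge t(n-\ell).$$
*Then there are data arbitrarily near $\omega$, with the same denominators, which do not belong to $\mathcal C$. If $|J|<p$, they do not belong to $\mathcal I$ either.*

**Proof.** Write $H_i=H_i(X)$ and $\sum_i\xi_iH_i=Z+\sum_j\mu_jA_j$. We may assume $\xi_1>0$. Each primed object below is chosen arbitrarily near the unprimed one.

Choose $X'\succeq0$ with kernel $U$, $Z'\succeq0$ with range $U$, and $\xi'\in P$ with support $J$. Since $0<\ell<n$, the space $S_{U^\perp}$ is a proper subspace of $S_U^\perp$. Choose $V'\in S_U^\perp\setminus S_{U^\perp}$. Then the hyperplane $V'^\perp$ projects onto $S_{U^\perp}$.

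The $m+|J|-1$ matrices $A_j$ and $H_i$, $i\in J\setminus\{1\}$, are orthogonal to $V$, and their number is at least $\dim S_{U^\perp}$. So we can replace them by $A_j',H_i'\in V'^\perp$ whose projections span $S_{U^\perp}$. Define $H_1'$ by
$$\sum_{i\in J}\xi_i'H_i'=Z'+\sum_j\mu_jA_j'.$$
Then $H_1'\perp V'$ as well. For $i\notin J$, choose $H_i'$ with $\langle H_i',V'\rangle<0$. Finally, put
$$b_j'=\langle A_j',X'\rangle,\qquad C_i'=\frac{H_i'+f_i(X)D_i}{g_i(X')},\qquad\alpha_i'=f_i(X)-\langle C_i',X'\rangle.$$
For these data $X'$ is feasible, and the matrices in (2) at $X'$ are the $H'_i$.

Let $Y$ be feasible with $q'(Y)\le q'(X')$. By (2),
$$0\ge\sum_{i\in J}\xi_i'\langle H_i',Y-X'\rangle=\langle Z',Y\rangle\ge0,$$
and no term of the sum is positive. So $Y-X'$ lies in $S_{U^\perp}$ and is orthogonal to all $A_j'$ and to all $H_i'$ with $i\in J$. Hence $Y=X'$. In particular, $X'$ is efficient.

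By the generalized Farkas lemma (see the proof of [9, Theorem 2.2]), $\operatorname{cl}\Lambda(X')$ consists of all $(C,c)$ such that $\langle C,Y\rangle\le c$ for every feasible $Y$ with $q'(Y)\le q'(X')$. Thus it contains $(V',\langle V',X'\rangle)$. If this point belonged to $\Lambda(X')$, we would have
$$V'=\sum_j\nu_jA_j'+\sum_iy_iH_i'-Z_1,\qquad y\ge0,\quad Z_1\succeq0,\quad\langle Z_1,X'\rangle=0.$$
Then $Z_1\in S_U$ and $\|V'\|^2=\sum_iy_i\langle H_i',V'\rangle\le0$, a contradiction. So $\Lambda(X')$ is not closed.

Every triple $(\eta,X',Z_1)$ satisfies $\sum_i\eta_i\langle H_i',V'\rangle=\langle Z_1,V'\rangle=0$, so $\eta_i=0$ for $i\notin J$. If $|J|<p$, then $X'$ is not properly efficient. □

**Lemma 2.6.** *Let $\omega$ be stable, let $(\xi,X,Z)$ be a boundary triple, and let $\operatorname{range}Z\subset U\subset\ker X$. If $\ell=\dim U\ge1$ and $t(n-\ell)\le m+p-2$, then $(X,U)$ is sharp.*

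**Proof.** Suppose that the cone $Q=\{V\in T(U)\mid\langle H_i(X),V\rangle\le0\text{ for all }i\}$ is not $\{0\}$. Since $\xi\in K(X,U)$, the inequalities indexed by $\operatorname{supp}\xi$ are equalities on $Q$.

If $Q$ contains a line, take $V\neq0$ on it, and let $J$ be any set of $p-1$ indices containing $\operatorname{supp}\xi$.

Otherwise, take $V\ne0$ on an extreme ray of $Q$, and let $J$ be the set of inequalities active at $V$. Then $|J|<p$. The active functionals have rank $\dim T(U)-1$ on $T(U)$, and $\xi$ is a linear relation among them. So, by (1),
$$|J|\ge\dim T(U)\ge t(n-\ell)+\ell(n-\ell)-m\ge t(n-\ell)+1-m.$$

In both cases Lemma 2.5 contradicts stability. □

We shall also use the following consequence of (1). If $2\le k\le n-1$ and $t(k)\ge d-p+2$, then
$$t(n-k+1)\le t(n-k)+k(n-k)=m+d-t(k)\le m+p-2.\tag{4}$$

Now we characterize stable data.

**Theorem 2.7.** *Let $p\le d$. Then the following are equivalent:*

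(i) *$\omega$ is stable;*

(ii) *every boundary triple is sharp.*

*In this case $\Lambda(X)$ is closed at every point of the rim.*

**Proof.** By Proposition 2.4, we need only prove (i) ⇒ (ii). Let $\Sigma$ be the compact set of boundary triples. Let $\kappa$ be the least positive integer with $t(\kappa)\ge d-p+2$. Then $\kappa\ge2$.

Suppose that a boundary triple has $\operatorname{rank}Z<\kappa\le\operatorname{corank}X$. Choose $U$ of dimension $\kappa-1$ between $\operatorname{range}Z$ and $\ker X$. By (4) and Lemma 2.6, $(X,U)$ is sharp. Then (3) contradicts the minimality of $\kappa$. So on $\Sigma$ the closed condition $\operatorname{corank}X\ge\kappa$ is equivalent to the open condition $\operatorname{rank}Z\ge\kappa$. These conditions therefore define a union $\Sigma'$ of components of $\Sigma$.

Let $\xi$ be the $i$-th vertex of $P$. Then $\mathrm{Sol}(\xi)$ is the face of $\triangle$ on which $q_i$ is minimal, so it contains an extreme point $X$ of $\triangle$. Extremality gives $L\cap S_{\operatorname{range}X}=\{0\}$, and so $t(\operatorname{rank}X)\le m<t(n)$, as in [11]. Thus Lemma 2.6 applies with $U=\ker X$, and (3) gives $\operatorname{corank}X\ge\kappa$. Hence $\Sigma'$ contains a triple over each vertex of $P$.

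The maps $(\xi,X,Z)\mapsto(\xi,X)\mapsto\xi$ have compact domains and convex fibres. So the components of $\Sigma$ are the preimages of the components of $\partial P$, and $\Sigma'=\Sigma$. Every boundary triple therefore has $\operatorname{rank}Z\ge\kappa$. It is sharp by (4) and Lemma 2.6. □

## 3. Genericity theorems

As in [1], we call $\omega$ *nondegenerate* if $L^\perp\cap S_{\ker X}=\{0\}$ for all $X\in\triangle$. In that case $Z$ is determined by $\xi$ and $X$ in every triple. Let $\triangle_k$ be the set of feasible matrices of corank $k$. The following facts are standard.

**Lemma 3.1.** *Almost all data are nondegenerate. For nondegenerate data:*

(i) *$\triangle_k$ is empty or a manifold of dimension $d-t(k)$;*

(ii) *if $X\in\triangle$ and $U\subset\ker X$ has dimension $k$, then there are $X^l\in\triangle_k$ with $X^l\to X$ and $\ker X^l\to U$.*

**Proof.** The manifold of matrices with the same rank as $X$ has tangent space $S_{\ker X}^\perp$ at $X$. Sard's theorem for the map $X\mapsto(\langle A_j,X\rangle)_j$ on these manifolds gives nondegeneracy for almost all $b$.

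Write $Y$ near $X$ in blocks with respect to $\operatorname{range}X\oplus\ker X$, and put $\sigma(Y)=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}$. By nondegeneracy, $\sigma$ is a submersion on $X+L$ near $X$. Moreover, $Y\succeq0$ if and only if $\sigma(Y)\succeq0$, and
$$\ker Y=\{(-Y_{11}^{-1}Y_{12}u,u)\mid\sigma(Y)u=0\}.$$
The equation $\sigma(Y)=0$ gives (i). For (ii), solve $\sigma(Y)=\Pi/l$, where $\Pi$ is the orthogonal projection of $\ker X$ with kernel $U$. □

**Theorem 3.2.** *Let $p\le d$, and let $\omega$ be stable and nondegenerate. Then there is an integer $k$ with $2\le k\le n-1$ for which one of the following holds:*

(I) *$t(k)=d$, and* (FVP) *has exactly one efficient solution;*

(II) *$t(k)=d-p+2$ and $p-1\le k(n-k)$. The rim lies in $\triangle_k$ and is homeomorphic to the $(p-2)$-sphere, and some triple has $\operatorname{rank}Z<k=\operatorname{corank}X$.*

**Proof.** Let $k$ be the least rank of $Z$ in a boundary triple, and put $e=d-t(k)$. By nondegeneracy, Theorem 2.7 and (3), we have $0\le e\le p-2$. In particular, $k\ge2$.

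*Step 1: The rim contains a component of $\triangle_k$.* Let $\mathcal M$ be the compact set of pairs $(X,U)$ with $X\in\triangle$, $U\subset\ker X$ and $\dim U=k$. On $\mathcal M$, the space $T(U)$ has dimension $e$ and varies continuously. For $\eta\in K(X,U)$ there is a unique $Z(\eta)\in S_U$ with $\sum_i\eta_iH_i(X)-Z(\eta)\in L^\perp$. It is linear in $\eta$ and continuous in $(\eta,X,U)$. Put
$$B(X,U)=\{\eta\in K(X,U)\cap\partial P\mid Z(\eta)\succeq0\},\qquad\mathcal E=\{(X,U)\in\mathcal M\mid B(X,U)\ne\emptyset\}.$$
The set $\mathcal E$ is nonempty and closed. By the choice of $k$,
$$Z(\eta)\text{ is positive definite on }U\text{ for all }\eta\in B(X,U).\tag{5}$$
So $B(X,U)$ is both open and closed in $K(X,U)\cap\partial P$.

By Theorem 2.7, each pair in $\mathcal E$ is sharp, and hence so are the nearby pairs in $\mathcal M$. Near such a pair, $K(X,U)$ has constant dimension and contains a continuously varying positive point of $P$. Radial projection from this point shows that the $(p-2-e)$-spheres $K(X,U)\cap\partial P$ form a locally trivial family. By (5), $\mathcal E$ is therefore open in $\mathcal M$. If $e=p-2$, the same argument shows that the number $|B(X,U)|\in\{1,2\}$ is locally constant on $\mathcal E$.

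By Lemma 3.1(ii), $\mathcal E$ contains a pair $(X,\ker X)$. Hence it contains these pairs for all $X$ in some component $M$ of $\triangle_k$. The closure $\overline M$ lies in the rim.

*Step 2: Either* (I) *holds, or $e=p-2$.* Suppose that $B(X,\ker X)$ is the whole sphere for some $X\in M$. By (5) and convexity, every triple through $X$ has $\operatorname{rank}Z=k$. By compactness, all triples through nearby points have $\operatorname{rank}Z\ge k$. So $W$ coincides with $M$ near $X$.

If $e=0$, then $X$ is isolated in the connected set $W$. Thus $W=\{X\}$, and (I) holds.

If $e\ge1$, triangulate $W$ compatibly with $M$, and let $c$ be the sum of the $e$-simplices of $\overline M$. By Lemma 3.1(i), $\overline M\setminus M$ is empty or has dimension at most $e-k-1$. So every $(e-1)$-simplex of $\overline M$ has its interior in the manifold $M$, and is a face of exactly two simplices of $c$. Hence $c$ is a cycle. A simplex of $c$ containing $X$ is not a face of any $(e+1)$-simplex of $W$, so $c$ is not a boundary. This contradicts Lemma 2.2(ii).

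We may therefore assume that $B(X,\ker X)$ is a proper subset of its sphere for every $X\in M$. The sphere is then disconnected. So $e=p-2$, and $|B(X,\ker X)|=1$ on $M$. On the segment $K(X,\ker X)\cap P$, the matrix $Z(\eta)$ is positive definite on $\ker X$ at one end and is not positive semidefinite at the other. An intermediate point gives a triple with $\operatorname{rank}Z<k=\operatorname{corank}X$.

*Step 3: $M$ is compact.* The set $\mathcal E_1=\{(X,U)\in\mathcal E\mid|B(X,U)|=1\}$ is open and closed in $\mathcal M$. Suppose that $X_0\in\overline M\setminus M$. Then $X_0$ has corank greater than $k$, and some pair $(X_0,U_0)$ lies in $\mathcal E_1$. Apply Lemma 3.1(ii) to a $(k+1)$-dimensional space between $U_0$ and $\ker X_0$. We obtain a pair $(X_1,U_1)\in\mathcal E_1$ with $X_1\in\triangle_{k+1}$.

The hyperplanes $U$ of $\ker X_1$ form a copy of $\mathbb{RP}^k$. This space is connected, so all the pairs $(X_1,U)$ lie in $\mathcal E_1$. Let $\eta(U)$ be the only element of $B(X_1,U)$. The map $U\mapsto\eta(U)$ is continuous. It is injective, because $\eta(U)$ and $X_1$ determine $Z$, and $U=\operatorname{range}Z$ by (5).

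Since $T(\ker X_1)\subset T(U)$, the pair $(X_1,\ker X_1)$ is sharp, and $\eta(U)$ lies in $K(X_1,\ker X_1)\cap\partial P$. This set is a sphere of dimension
$$p-2-\big(d-t(k+1)\big)=t(k+1)-t(k)=k+1.$$
We have embedded $\mathbb{RP}^k$ in the $(k+1)$-sphere, contrary to Lemma 1.2.

*Step 4: The rim is a sphere and $p-1\le k(n-k)$.* Every point of the rim has corank at least $k$. If $p=2$, then $t(k)=d$, so the rim lies in the finite set $\triangle_k$. The two convex sets $\mathrm{Sol}(\xi)$, $\xi\in\partial P$, are then single points. They are distinct because $|B|=1$ on $M$, and (II) follows.

Let $p\ge3$. The set of boundary triples is connected, as was shown in the proof of Theorem 2.7. The set $M$ is compact, and it is open among the feasible matrices of corank at least $k$. So the rim equals $M$.

Distinct points of $M$ have distinct kernels. Otherwise, following the line through two points with the same kernel, we would stay in $M$ until we reached a matrix of larger corank. This is impossible by Step 3.

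Interior points of a segment in $S^n_+$ have the same kernel, so $M$ contains no segment. Hence each $\mathrm{Sol}(\xi)$, $\xi\in\partial P$, is a single point. The resulting map $\partial P\to M$ is onto and has closed graph. It is injective because $|B|=1$. Thus it is a homeomorphism.

Now $X\mapsto\ker X$ embeds the $(p-2)$-sphere in the Grassmannian of $k$-planes in $\mathbb R^n$. This is a connected manifold of dimension $k(n-k)\ge2$, and it is not simply connected. By invariance of domain, $p-2\le k(n-k)$, and equality would make the embedding a homeomorphism. Therefore $p-1\le k(n-k)$. □

Now we give the main result.

**Theorem 3.3.** *Let $p\ge2$, $m\ge1$ and $d=t(n)-m\ge1$. Then the following are equivalent:*

(i) *the set $\mathcal I\subset\Omega$ of data for which every efficient solution is properly efficient has positive Lebesgue measure;*

(ii) *$\mathcal I$ has an interior point;*

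(iii) *at least one of the following conditions holds:*

&emsp;(a) *$p>d$;*

&emsp;(b) *$d$ is a triangular number;*

&emsp;(c) *$d-p+2=t(k)$ for an integer $k$ with $p-1\le k(n-k)$.*

*If $p\le d$, the data in $\mathcal I$ with more than one efficient solution have positive measure if and only if* (c) *holds.*

**Proof.** (i) ⇔ (ii): This holds because $\mathcal I$ is semialgebraic.

(ii) ⇒ (iii): By Lemma 3.1, some stable data are nondegenerate. If $p\le d$, Theorem 3.2 gives (b) or (c).

(iii) ⇒ (ii): We construct problems with $g_i=1$, so that $H_i(X)=C_i$, and apply Proposition 2.4(ii). In case (a), take any constraints allowed in $\Omega$, and choose the $C_i$ so that their projections generate $L$ as a convex cone. Then all triples are sharp.

In case (b), write $d=t(k)$ and put $h=1$. In case (c), put $h=p-1$. In both cases $d=t(k)+h-1$ and $1\le h\le k(n-k)$. Choose an $h$-dimensional space $\mathcal R$ of $(n-k)\times k$ matrices, with the Frobenius inner product, and put
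$$\triangle=\left\{\begin{pmatrix}I&R\\R^T&Y\end{pmatrix}\succeq0\ \middle|\ R\in\mathcal R,\ \mathrm{Tr}\,Y=1\right\},\qquad q_i=\langle a_i,R\rangle.$$
This set is bounded, strictly feasible and of dimension $d$. In case (b), let all $a_i$ be the same nonzero element of $\mathcal R$. In case (c), let $a_1,\dots,a_{p-1}$ be a basis of $\mathcal R$, and let $a_p=-a_1-\dots-a_{p-1}$.

Let $\xi\in P$ in case (b), and $\xi\in\partial P$ in case (c). Then $a=\sum_i\xi_ia_i\ne0$. Feasibility gives $Y\succeq R^TR$, and so $\|R\|\le1$. Thus $\mathrm{Sol}(\xi)$ is the single matrix $X$ with blocks $\bar R=-a/\|a\|$ and $\bar Y=\bar R^T\bar R$. Its kernel is the range of $N=\binom{-\bar R}{I}$.

A matrix $V\in L$ with blocks $\dot R,\dot Y$ lies in $T(\ker X)$ if and only if $\dot Y=\bar R^T\dot R+\dot R^T\bar R$. Since $\mathrm{Tr}\,\dot Y=0$, the map $V\mapsto\dot R$ identifies $T(\ker X)$ with $\mathcal R\cap\bar R^\perp$. This space has dimension $h-1=d-t(k)$, so there is only one triple $(\xi,X,Z)$.

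The matrix $Z=\frac12\|a\|NN^T$ satisfies $ZX=0$, and $\langle Z,\cdot\rangle=\|a\|+\langle a,R\rangle$ on $\triangle$. So it gives this triple, and its range is $\ker X$. In case (b), $T(\ker X)=\{0\}$. In case (c), the inequalities $\langle a_i,\dot R\rangle\le0$ force $\dot R=0$. Hence the triple is sharp, and (ii) follows.

For the last assertion, almost all data in $\mathcal I$ are stable and nondegenerate, so (c) is necessary by Theorem 3.2. In the problem constructed for (c), the minimizers of $q_1$ and $q_2$ are distinct. For nearby data the two sets of minimizers remain disjoint, and each contains an efficient solution. □

We next show that, for $p\le d$, the closedness condition of [9] misses almost all of the data in $\mathcal I$ that have more than one efficient solution.

**Theorem 3.4.** *Under the assumptions of Theorem 3.3, the set $\mathcal C$ has positive measure if and only if* (a) *or* (b) *holds. If $p\le d$, then almost all data in $\mathcal C$ have exactly one efficient solution.*

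**Proof.** In the problems constructed for (a) and (b), all triples are sharp. So they lie in $\operatorname{int}\mathcal C$ by Proposition 2.4(ii).

Let $p\le d$. Almost all data in $\mathcal C$ are nondegenerate interior points of $\mathcal C$. Such an $\omega$ is stable, because $\mathcal C\subset\mathcal I$. It remains to exclude alternative (II) of Theorem 3.2.

Under (II), take a triple with $\operatorname{rank}Z<k=\operatorname{corank}X$. Choose $U$ of dimension $k-1$ between $\operatorname{range}Z$ and $\ker X$. Then
$$\dim T(U)\ge d-t(k-1)=p-2+k\ge p.$$
The $p$ functionals $\langle H_i(X),\cdot\rangle$ are linearly dependent on $T(U)$, so they have a common zero $V\ne0$ there. By (4), Lemma 2.5 applies with $J=\{1,\dots,p\}$. This contradicts $\omega\in\operatorname{int}\mathcal C$. □

**Remark 3.5.** The perturbations in Lemmas 2.5 and 3.1 keep the denominators fixed, and the problems constructed in Theorem 3.3 are linear. So all our results also hold within the class of semidefinite linear vector problems, where $D_i=0$ and $\beta_i=1$. Boundedness of $\triangle$ is used throughout, and we make no claim for unbounded feasible sets.

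Now we give examples illustrating Theorems 3.3 and 3.4.

**Example 3.6.** Let $n=3$ and $m=2$, so that $d=4$. Consider the problem
$$\begin{array}{ll}\text{Minimize}&(x_{12},\ x_{13},\ -x_{12}-x_{13})\\\text{subject to}&(x_{ij})\in S^3_+,\quad x_{11}=1,\quad x_{22}+x_{33}=1.\end{array}$$
This is the construction for (c) with $k=2$. Its rim is the circle of matrices $vv^T$, where $v=(1,\cos\theta,\sin\theta)^T$.

After any sufficiently small change of the constraints, numerators and denominators, every efficient solution is properly efficient. By Theorem 3.4, almost all of these nearby problems nevertheless have an efficient solution at which $\Lambda(X)$ is not closed. With two or four criteria instead of three, almost all data in $\Omega$ have an efficient solution that is not properly efficient.

**Example 3.7.** Let $d=12$. The equation in (c) has the solutions $(k,p)=(4,4),(3,8),(2,11)$ with $p\le d$. The inequality in (c) selects among them as follows.

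| $n$ | $m$ | values of $p$ for which $\mathcal I$ has positive measure |
|---|---|---|
| 5 | 3 | $4$ and all $p\ge13$ |
| 6 | 9 | $4,\ 8$ and all $p\ge13$ |
| 7 | 16 | $4,\ 8,\ 11$ and all $p\ge13$ |

In each row, $\mathcal C$ has positive measure only for $p\ge13$.

**Example 3.8.** By (1), the inequality in (c) can be rewritten as $t(n-k)<m$, the strict form of the rank bound in [11]. So (c) never holds for $m=1$. Also, $d=t(n)-1$ is not triangular for $n\ge2$. Hence, with a single equality constraint, $\mathcal I$ has positive measure if and only if $p\ge n(n+1)/2$.
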